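# A Short Proof of the Convergence Rate of Pre-training Reweighted Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan, Jiao, Kang, Lu and Yang bound the target risk of a two-stage estimator that learns a density ratio by deep logistic regression and then uses it to weight deep least squares. We give a short proof of their theorem. One elementary oracle inequality covers both stages, and a Hellinger comparison of weights joins them. No Rademacher complexity, localization, Talagrand inequality or strong convexity of the logistic loss is needed. The argument also makes the dependence on the density ratio explicit. As in the original proof, the constant of the pre-training term depends on the Hölder norm of the log density ratio. A separate example shows that, with the original prefactor and the network sizes chosen in the original proof, this dependence cannot be polynomial.

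**Keywords:** Covariate shift, density ratio, Hellinger distance, oracle inequality, ReLU networks.

## 1 Introduction

Under covariate shift, a regression function is learned from one covariate distribution and judged under another. Importance weighting corrects the loss by the ratio of the two densities (Shimodaira, 2000; Cortes et al., 2010; Ma et al., 2023). When the ratio is unknown, it can be estimated by training a classifier to tell source covariates from target covariates (Bickel et al., 2009).

Duan et al. analyze this procedure with ReLU networks in both stages. Their main result, Theorem 26, bounds the target risk by the rate for a known ratio plus a nonparametric rate in the number of unlabeled points. Their proof treats the stages by different methods. The regression stage combines offset Rademacher complexity (Liang et al., 2015) with a separate bound for the noise process. The logistic stage uses local Rademacher complexity (Bartlett et al., 2005), including Talagrand's inequality, contraction, star hulls and sub-root fixed points.

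Both losses satisfy the same exponential moment inequality. We show that this inequality gives a fast rate directly, through the identity

$$\tfrac12(1-p)(1+q)+\tfrac12(1-q)(1+p)=1-pq.$$

### 1.1 Contributions

(i) We prove Theorem 26 of Duan et al. for the same estimator and under the same assumptions. The only external inputs are Sauer's lemma and the approximation and pseudo-dimension bounds for ReLU networks. The original proof relies on versions of all three.

(ii) We measure the error of the weights in Hellinger distance. Logistic regression controls this distance directly, and the change of weights then needs no lower bound on the ratio.

(iii) We track the hidden constants and show by example that the original prefactor does not hold uniformly in the bounds on the ratio. The proof of the theorem does not use this example.

### 1.2 Main Results

Suppose there are $n$ labeled points and $m$ pre-training points in dimension $d$. Let the density ratio be at most $\Lambda$, and let its logarithm and the regression function have smoothness $\alpha$ and $\beta$, respectively. Throughout,

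$$a=\frac{2\alpha}{d+2\alpha},\qquad b=\frac{2\beta}{d+2\beta}.$$

Theorem 8 bounds the target risk by

$$\widetilde{\mathcal O}\big((\Lambda/n)^{b}\big)+\widetilde{\mathcal O}\big(\Lambda m^{-a}\big),$$

with constants at most quadratic in the Hölder norms. Corollary 9 deduces the form stated by Duan et al. Remark 12 recovers their other four rates.

### 1.3 Preliminaries and Notations

We write $\lesssim$ for inequality up to an absolute constant. The notation $\widetilde{\mathcal O}$ hides constants and powers of $\log(en)$ and $\log(em)$. Covariates lie in $\mathcal X\subseteq[0,1]^d$.

**Definition 1 (Hölder class)** *Let $s=k+r$ with $k$ a nonnegative integer and $0<r\le1$. The class $\mathcal H^s$ consists of the restrictions to $\mathcal X$ of $C^k$ functions on $[0,1]^d$ whose derivatives of order $k$ are $r$-Hölder. The norm is the largest supremum norm of a derivative of order $0,\dots,k$, plus the largest of these Hölder constants.*

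**Definition 2 (ReLU networks)** *The class $\mathcal N(W,L)$ consists of the ReLU networks with at most $L$ hidden layers of at most $W$ units each, with unrestricted weights. Those that map $\mathcal X$ into an interval $I$ form $\mathcal N(W,L;I)$.*

**Definition 3 (Pseudo-dimension)** *$\operatorname{Pdim}(\mathcal G)$ is the largest number of pairs $(x_j,t_j)$ on which $(\mathbf 1\{h(x_j)>t_j\})_j$ takes every binary pattern as $h$ ranges over $\mathcal G$. We put $V_{\mathcal G}=1\vee\operatorname{Pdim}(\mathcal G)$.*

### 1.4 Organization

Section 2 credits earlier work, Section 3 defines the estimators, and Section 4 states the results. Section 5 concludes. Appendices A to C contain the complete proof, and Appendix D contains the example.

## 2 Related Topics

### 2.1 Reweighting with an Estimated Ratio

Two-stage network estimators have also been studied for quantile regression (Feng et al., 2024), dependent data (Kengne and Mossa Ockegna, 2026) and classification with learned representations (Jiao et al., 2026). Xu et al. (2025) treat unbounded ratios, comparing the logistic risk with squared error from both sides. Van der Laan (2026, Section 5.1) gives a general bound for transferring regret between weights. We know of no shorter proof of the present theorem in this literature.

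### 2.2 Fast Rates from Exponential Moments

Hypothesis (3) below is a conditional form of the central condition (van Erven et al., 2015). Controlling Hellinger distance through half the log-likelihood ratio is classical (Barron and Cover, 1991; Zhang, 2006). Yara and Terada (2024) analyze deep logistic regression in Hellinger distance by means of bracketing entropy.

Conditioning on unordered pairs of sample and ghost points appears in Audibert (2004), Catoni (2007), Steinke and Zakynthinou (2020) and Hellström and Durisi (2020). The closest result to Lemma 4 is that of Grünwald et al. (2021), who obtain fast rates in this way for bounded losses under a Bernstein condition. Lemma 4 is a variant of these arguments that accepts unbounded losses and needs no variance bound. Inequality (10) is the multiplicative Hellinger change of measure used, for example, by Foster et al. (2021).

## 3 Problem Formulation

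The labeled sample $\mathcal D=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent copies of $(X,Y)$, where

$$Y=f_0(X)+\xi,\qquad X\sim P_X,$$

and $\xi$ is independent of $X$. The target distribution $Q_X$ has density $\varrho$ with respect to $P_X$. For a weight $w\ge0$, put

$$R_w(f)=\int w\,(f-f_0)^2\,dP_X,\qquad \Delta(w)=\int(\sqrt w-\sqrt\varrho)^2\,dP_X.$$

The target risk is $R_\varrho(f)=\|f-f_0\|_{L^2(Q_X)}^2$.

### 3.1 Reweighted Estimators

For a class $\mathcal F$ and a weight $w$, let

$$\widehat f_w\in\operatorname*{argmin}_{f\in\mathcal F}\frac1n\sum_{i=1}^n w(X_i)(f(X_i)-Y_i)^2.\tag{1}$$

### 3.2 Pre-training Reweighted Estimators

Let $\mu$ be the law of $(X,Z)$, where $Z$ is a uniform sign and $X$ has law $P_X$ given $Z=1$ and law $Q_X$ given $Z=-1$. Let $\mathcal S=\{(X_i^\mu,Z_i)\}_{i=1}^m$ be an i.i.d. sample from $\mu$, independent of $\mathcal D$. For a class $\mathcal U$, set

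$$\widehat u\in\operatorname*{argmin}_{u\in\mathcal U}\frac1m\sum_{i=1}^m\ell(u(X_i^\mu),Z_i),\qquad \ell(t,z)=\log(1+e^{-zt}).\tag{2}$$

The estimated ratio is $\widehat\varrho=e^{-\widehat u}$, and the pre-training reweighted estimator is $\widehat f=\widehat f_{\widehat\varrho}$.

Like Duan et al., we take the minimizers to exist and to be measurable. Minimizing (1) and (2) to within $1/n$ and $1/m$ would change only constants.

## 4 Convergence Rates Analysis

The assumptions are those of Theorem 26 of Duan et al., regrouped. We do not need their condition that $P_X$ and $Q_X$ have Lebesgue densities.

**Assumption 1 (Noise)** *$\mathbb Ee^{s\xi}\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$.*

**Assumption 2 (Bounded regression functions)** *The function $f_0$ and all members of $\mathcal F$ take values in $[-B,B]$, where $B>0$.*

**Assumption 3 (Bounded ratios)** *We have $\lambda:=\inf\varrho>0$ and $\Lambda:=\sup\varrho<\infty$. Every $u\in\mathcal U$ satisfies $\lambda\le e^{-u}\le\Lambda$.*

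**Assumption 4 (Smoothness)** *$f_0\in\mathcal H^\beta$ and $u^*:=-\log\varrho\in\mathcal H^\alpha$.*

Write $H=\|\log\varrho\|_{\mathcal H^\alpha}$ and $\nu=\Lambda\vee\lambda^{-1}$. Then $\lambda\le1\le\Lambda$ and $\nu\le e^H$.

### 4.1 Oracle Inequalities

The first lemma is stated for an arbitrary random pair, so that it applies to both stages.

**Lemma 4 (Oracle inequality from an exponential moment)** *Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., and let $\mathcal G$ be a class of functions with values in a compact interval $I$. Suppose that an integrable loss $g$ and a function $D\ge0$ satisfy*

$$\mathbb E\big[e^{-g(t,x,Y)}\mid X=x\big]\le1-D(t,x)\qquad\text{for all }t\in I\text{ and all }x.\tag{3}$$

*Suppose also that $g(t,x,y)$ and $D(t,x)$ are $G(x,y)$-Lipschitz in $t$, and put $K=|I|\,\mathbb EG(X,Y)$. If $\widehat h$ minimizes $\sum_i g(h(X_i),X_i,Y_i)$ over $\mathcal G$, then*

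$$\mathbb ED(\widehat h(X),X)\le2\inf_{h\in\mathcal G}\mathbb Eg(h(X),X,Y)+\frac{2V_{\mathcal G}\log(2n^2+1)+3K}{n}.$$

**Lemma 5 (Oracle inequality for a fixed weight)** *Under Assumptions 1 and 2, every fixed weight $0\le w\le M$ satisfies*

$$\mathbb ER_w(\widehat f_w)\lesssim\inf_{f\in\mathcal F}R_w(f)+M(B^2+\sigma^2)\frac{V_{\mathcal F}\log(en)}n.$$

**Lemma 6 (Oracle inequality for the ratio)** *Under Assumption 3,*

$$\mathbb E\Delta(\widehat\varrho)\lesssim\Lambda\Big(\inf_{u\in\mathcal U}\|u-u^*\|_{L^2(\mu_X)}^2+\frac{V_{\mathcal U}\log(em)+\log(\Lambda/\lambda)}m\Big).$$

**Lemma 7 (Oracle inequality for the two-stage estimator)** *Under Assumptions 1 to 3,*

$$\mathbb ER_\varrho(\widehat f)\lesssim\inf_{f\in\mathcal F}R_\varrho(f)+\Lambda(B^2+\sigma^2)\frac{V_{\mathcal F}\log(en)}n+B^2\,\mathbb E\Delta(\widehat\varrho).$$

### 4.2 Pre-training Reweighted Estimators

We say that a network class has *order* $S$ if, for some positive integers $U$ and $N$,

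$$W\asymp U\log(8U),\qquad L\asymp N\log(8N),\qquad UN\asymp\lceil S\rceil.$$

The width and depth must be large enough to hold the network of Lemma 14 with one layer to spare.

**Theorem 8 (Convergence rate with explicit dependence on the ratio)** *Suppose Assumptions 1 to 4 hold. Let $\mathcal F=\mathcal N(W_{\mathcal F},L_{\mathcal F};[-B,B])$ have order $(n/\Lambda)^{d/(2d+4\beta)}$, and let $\mathcal U=\mathcal N(W_{\mathcal U},L_{\mathcal U};[-\log\Lambda,-\log\lambda])$ have order $m^{d/(2d+4\alpha)}$. Then*

$$\mathbb E\|\widehat f-f_0\|_{L^2(Q_X)}^2\le C_1\Big(\frac\Lambda n\Big)^{b}\log^6(en)+C_2(1+H^2)\,\Lambda m^{-a}\log^6(em).\tag{4}$$

*Here $C_1$ depends only on $d,\beta,B,\sigma,\|f_0\|_{\mathcal H^\beta}$ and the constants in the order of $\mathcal F$. The constant $C_2$ depends only on $d,\alpha,B$ and the constants in the order of $\mathcal U$.*

Duan et al. print $n$ for $m$ in the order of $\mathcal U$. The proof of their Lemma 24 uses the order $(m/\nu)^{d/(2d+4\alpha)}$, which we also cover.

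**Corollary 9 (Theorem 26 of Duan et al.)** *In the setting of Theorem 8, let $\mathcal U$ have order $m^{d/(2d+4\alpha)}$ or $(m/\nu)^{d/(2d+4\alpha)}$. Then*

$$\mathbb E\|\widehat f-f_0\|_{L^2(Q_X)}^2\le\widetilde{\mathcal O}\big(\Lambda^bn^{-b}\big)+\widetilde{\mathcal O}\big((\Lambda^a\lambda^{-1}\vee\lambda^{-1-a})\,m^{-a}\big).\tag{5}$$

*The risk is $\widetilde{\mathcal O}(\Lambda^bn^{-b})$ whenever*

$$m\ge C\big(\Lambda^{1-b/a}\lambda^{-1/a}\wedge\Lambda^{-b/a}\lambda^{-1-1/a}\big)n^{b/a}.\tag{6}$$

*The constants multiplying $\Lambda^bn^{-b}$ do not depend on $\varrho$. The second constant in (5) and the constant $C$ depend on $\varrho$ only through $H$.*

**Remark 10 (The hidden constant)** The constant in the proof of Lemma 24 of Duan et al. also depends on $H$. Since $\nu\le e^H$, such a constant can absorb powers of $\Lambda$ and $1/\lambda$, so we record what each proof absorbs.

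Passing from (4) to (5) absorbs $1+H^2$ and a factor of at most $\lambda\Lambda^{1-a}$. The latter is at most one when $\lambda\le\Lambda^{a-1}$.

The original argument absorbs the larger factor $\Lambda^2\nu$. The proof of its Lemma 50 treats $e^{-t}$ as $1$-Lipschitz on an interval where the Lipschitz constant is $\Lambda$. The last display in the proof of its Lemma 24 omits a further factor of order $\nu$.

The next result shows that some such loss is necessary.

**Proposition 11 (The prefactor is not uniform)** *Let $d=\alpha=\beta=1$, and let $\mathcal U$ have order $(m/\nu)^{d/(2d+4\alpha)}$, as in the original proof. Then (5) is false if its constants are required to grow at most polynomially in $H$.*

**Remark 12 (The other estimators)** If $w\le M$, $\int w\,dP_X\le1$ and $\mathcal F$ has order $(n/M)^{d/(2d+4\beta)}$, then Lemma 5 and (7) below give $\mathbb ER_w(\widehat f_w)=\widetilde{\mathcal O}((M/n)^b)$. Put $\kappa^2=\int\varrho^2dP_X$. The remaining rates of Duan et al. follow as in Table 1.

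Table 1: Target risk of $\widehat f_w$ for fixed weights.

| Weight $w$ | Comparison of risks | Rate |
|---|---|---|
| $1$ | $R_\varrho\le\Lambda R_1$ | $\Lambda n^{-b}$ |
| $1$ | $R_\varrho\le2B\kappa\sqrt{R_1}$, by Cauchy–Schwarz | $\kappa n^{-b/2}$ |
| $\varrho$ | $R_\varrho=R_w$ | $(\Lambda/n)^b$ |
| $\varrho\wedge M$, with $M^{1+b}=\kappa^2n^b$ | $R_\varrho\le R_w+4B^2\kappa^2/M$, as $\varrho-w\le\varrho^2/M$ | $(\kappa^2/n)^{b/(1+b)}$ |

## 5 Conclusion

The rate of the pre-training reweighted estimator follows from one oracle inequality, applied twice, and a pointwise comparison of weights. One question about constants is settled neither here nor by the original proof. For $\mathcal U$ of order $m^{d/(2d+4\alpha)}$ and $\lambda>\Lambda^{a-1}$, we do not know whether the factor $\Lambda$ in the second term of (4) can be lowered to $\Lambda^a/\lambda$ with a constant polynomial in $H$.

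## Appendix A. Supplementary Lemmas

We use three published results.

**Lemma 13 (Sauer, 1972)** *A binary class of VC-dimension at most $V$ realizes at most $(k+1)^V$ patterns on any $k$ points.*

**Lemma 14 (Jiao et al., 2023, Corollary 3.1)** *There is a constant $c=c(d,s)\ge1$ with the following property. For $h\in\mathcal H^s$ and positive integers $U,N$, some ReLU network of width at most $cU\log(8U)$ and depth at most $cN\log(8N)$ is uniformly within $c\|h\|_{\mathcal H^s}(UN)^{-2s/d}$ of $h$.*

**Lemma 15 (Bartlett et al., 2019)** *For $W\ge2$ and $L\ge1$, $\operatorname{Pdim}(\mathcal N(W,L))\le c(d)\,W^2L^2\log(WL)$.*

Suppose that $h\in\mathcal H^s$ takes values in $I=[l,r]$. Clipping a network by $t\mapsto l+(t-l)_+-(t-r)_+$ costs one layer and does not increase its distance from $h$. Hence, if $\mathcal G=\mathcal N(W,L;I)$ has order $k^{d/(2d+4s)}$ with $k\ge1$, Lemmas 14 and 15 give

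$$\inf_{v\in\mathcal G}\|v-h\|_\infty^2\le C\|h\|_{\mathcal H^s}^2\,k^{-\frac{2s}{d+2s}},\qquad \frac{V_{\mathcal G}}k\le Ck^{-\frac{2s}{d+2s}}\log^5(ek).\tag{7}$$

Here $C$ depends only on $d$, $s$ and the constants in the order.

## Appendix B. Error Analysis for Empirical Risk Minimizers

**Proof of Lemma 4**

*Step 1. Rounding.* Let $t_0\le\dots\le t_n$ divide $I$ into $n$ equal parts, and let $\bar h(x)$ be the smallest $t_j\ge h(x)$. On any $2n$ given points, $\bar h$ is determined by the $2n^2$ indicators $\mathbf 1\{h(x)>t_j\}$ with $0\le j<n$. By Lemma 13, the rounded class has at most $\Pi=(2n^2+1)^{V_{\mathcal G}}$ restrictions to these points.

*Step 2. A product with mean at most one.* Take further independent copies $X_1',\dots,X_n'$ of $X$, and define

$$T(h)=\prod_{i=1}^n e^{-g(\bar h(X_i),X_i,Y_i)}\big(1+D(\bar h(X_i'),X_i')\big).$$

Condition on the unordered pairs $\{X_i,X_i'\}$. For fixed $h$ the factors remain independent, and either point of the $i$th pair is equally likely to be $X_i$. Let $p,q\ge0$ be the values of $D(\bar h(x),x)$ at these two points. By (3), the $i$th factor has conditional mean at most

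$$\tfrac12(1-p)(1+q)+\tfrac12(1-q)(1+p)=1-pq\le1.$$

Given the pairs, Step 1 leaves at most $\Pi$ distinct variables $T(h)$. Each is positive with conditional mean at most one, and $T(\widehat h)$ is at most their sum. Thus $\mathbb ET(\widehat h)\le\Pi$.

*Step 3. Taking logarithms.* By (3) we have $0\le D\le1$, so $\log(1+D)\ge D/2$. Undoing the rounding changes each value of $g$ or $D$ by at most $K/n$ in expectation. Since $\widehat h$ is independent of the $X_i'$, Jensen's inequality gives

$$\frac{\log\Pi}n\ge\frac{\mathbb E\log T(\widehat h)}n\ge\frac12\mathbb ED(\widehat h(X),X)-\mathbb E\Big[\frac1n\sum_{i=1}^ng(\widehat h(X_i),X_i,Y_i)\Big]-\frac{3K}{2n}.$$

Because $\widehat h$ is a minimizer, the last expectation is at most $\mathbb Eg(h(X),X,Y)$ for every $h\in\mathcal G$. ∎

## Appendix C. Error Analysis for Pre-training Reweighted Estimators

### C.1 The Regression Stage

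**Proof of Lemma 5** Put $\theta=1/(4M(B^2+\sigma^2))$ and $I=[-B,B]$. Define

$$g(t,x,y)=\theta w(x)\big[(t-y)^2-(f_0(x)-y)^2\big],\qquad D(t,x)=\tfrac14\theta w(x)(t-f_0(x))^2.$$

The estimator (1) minimizes the empirical mean of $g$, and $g=4D-2\theta w\,(t-f_0)\xi$. Since $\sigma^2\theta w\le1/4$ and $0\le D\le1/4$, Assumption 1 gives

$$\mathbb E[e^{-g}\mid X=x]\le\exp(-4D+8\sigma^2\theta wD)\le e^{-2D}\le1-D.$$

Both $g$ and $D$ are Lipschitz in $t$ with $G=2\theta M(2B+|\xi|)$. As $\mathbb E|\xi|\le\sigma$, we get $K\le3$. At $t=f(X)$, the means of $g$ and $D$ are $\theta R_w(f)$ and $\theta R_w(f)/4$. Apply Lemma 4 and multiply by $4/\theta$. ∎

### C.2 The Density Ratio Stage

**Proof of Lemma 6** For $w>0$, let $\pi_w(1)=1/(1+w)$ and $\pi_w(-1)=w/(1+w)$. Under $\mu$, the covariate has law $d\mu_X=\frac12(1+\varrho)\,dP_X$, and $Z$ has conditional law $\pi_{\varrho(x)}$. Writing $w=e^{-t}$, we have $\ell(t,z)=-\log\pi_w(z)$. Take $I=[-\log\Lambda,-\log\lambda]$ and

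$$g(t,x,z)=\tfrac12\big[\ell(t,z)-\ell(u^*(x),z)\big].$$

The estimator (2) minimizes the empirical mean of $g$, and

$$A:=\mathbb E[e^{-g}\mid X=x]=\sum_{z=\pm1}\sqrt{\pi_\varrho(z)\pi_w(z)}=\frac{1+\sqrt{\varrho w}}{\sqrt{(1+\varrho)(1+w)}}.$$

So (3) holds with

$$D:=1-A\ge\frac{1-A^2}2=\frac{(\sqrt w-\sqrt\varrho)^2}{2(1+\varrho)(1+w)}.\tag{8}$$

The factor $1+\varrho$ cancels against the density of $\mu_X$. Since $1+\widehat\varrho\le2\Lambda$,

$$\int D(\widehat u(x),x)\,d\mu_X\ge\frac{\Delta(\widehat\varrho)}{8\Lambda}.\tag{9}$$

We have $|\partial_tg|\le1/2$, and hence $|\partial_tD|\le A/2\le1/2$. Thus we may take $K=\frac12\log(\Lambda/\lambda)$.

Finally, $t\mapsto\mathbb E[g\mid X=x]$ is half a Kullback–Leibler divergence, so it vanishes together with its derivative at $u^*(x)$. Its second derivative is at most $1/8$. It is therefore at most $(t-u^*(x))^2/16$. Lemma 4 and (9) give the claim. ∎

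### C.3 Joining the Stages

**Proof of Lemma 7** Pointwise, $\varrho\le2w+2(\sqrt w-\sqrt\varrho)^2$, and the same holds with $\varrho$ and $w$ exchanged. Multiply by $(f-f_0)^2\le4B^2$ and integrate. For every $f\in\mathcal F$,

$$R_\varrho(f)\le2R_w(f)+8B^2\Delta(w),\qquad R_w(f)\le2R_\varrho(f)+8B^2\Delta(w).\tag{10}$$

Condition on $\mathcal S$, so that $w=\widehat\varrho\le\Lambda$ is fixed. Apply the first inequality to $\widehat f$, then Lemma 5 with $M=\Lambda$, then the second inequality inside the infimum. Averaging over $\mathcal S$ finishes the proof. ∎

**Proof of Theorem 8** The risk is at most $4B^2$, so we may assume $n\ge\Lambda$. Insert Lemma 6 into Lemma 7. Apply (7) to $\mathcal F$ with $(h,s,k)=(f_0,\beta,n/\Lambda)$, and to $\mathcal U$ with $(h,s,k)=(u^*,\alpha,m)$. The remaining term satisfies $\log(\Lambda/\lambda)/m\le2H/m\le(1+H^2)m^{-a}$. This gives (4). ∎

**Proof of Corollary 9** Since $1\le\nu\le e^H$, the two orders of $\mathcal U$ differ by a factor bounded in terms of $H$. So (4) holds for both, once $C_2$ may depend on $H$. The bound (5) follows from

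$$\Lambda=(\lambda\Lambda^{1-a})\,\Lambda^a\lambda^{-1}\le e^H\Lambda^a\lambda^{-1}.$$

As $\lambda\le1\le\Lambda$, condition (6) implies $m^{-a}\le C^{-a}(\Lambda/n)^b$. With $C^a=C_2(1+H^2)e^H$, the second term of (4) is then at most $(\Lambda/n)^b\log^6(em)$. ∎

## Appendix D. An Example on the Hidden Constant

The idea is to make both networks spend all their affine pieces on a region that carries almost all the source mass but only about half the target mass.

**Proof of Proposition 11** Take $\mathcal X=[0,1]$, $B=1$ and $\xi=0$. Give both classes a fixed depth $L$, corresponding to $N=1$, and a width $W\asymp U\log(8U)$. Let $U\to\infty$, with

$$\Lambda=W^{32L},\qquad m=n=\Lambda U^6.$$

Constants below may depend on $L$. We construct problems with $\lambda\to1/2$, $H=O(\log U)$ and $\|f_0\|_{\mathcal H^1}=O(1)$, whose risk is at least $1/2-o(1)$. Both classes then have the required order $(n/\Lambda)^{1/6}=(m/\nu)^{1/6}=U$. With constants polynomial in $H$, the right side of (5) would be $U^{-4}(\log U)^{O(1)}$, a contradiction.

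*Step 1. A network with no spare pieces.* Each hidden layer cuts an affine piece into at most $W+1$ pieces. So every $v\in\mathcal N(W,L)$ has at most $k=(W+1)^L$ pieces on $\mathbb R$. A zigzag of the kind used by Serra et al. (2018) attains this number. Put $s=W+\frac12$, $t_j=(j-\frac12)/s$ and

$$z(x)=2s\min(x,t_3)-3s(x-t_1)_++2s\sum_{2\le j\le W,\ j\ne3}(-1)^j(x-t_j)_+.$$

This function uses $W$ units. On $[0,1]$ it has $W+1$ pieces, with slopes $2s,-s,s,-s,\dots$, each mapping onto $[0,1]$. Its $L$-fold composition $z^{\circ L}$ therefore has $k$ pieces. Let

$$\phi(x)=\pm\tau\big(2z^{\circ L}(4x)-1\big),$$

with the sign and $\tau\asymp W^{-L}$ chosen so that the last slope is $-1$.

The function $\phi$ is $2^L$-Lipschitz. On $A_0=[0,\frac14]$ it has $k+1$ alternating extrema $\pm\tau$, and $\phi(x)=-\tau-(x-\frac14)$ for $x\ge\frac14$. Choose intervals $J_0,\dots,J_k\subseteq A_0$ of length $\tau/2^{L+1}$ containing the successive extrema. Then $|\phi|\ge\tau/2$ on each of them.

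Say that $v\in\mathcal N(W,L)$ *follows* $\phi$ if each $J_j$ contains a point $x_j$ with $|v(x_j)-\phi(x_j)|<\tau/2$. In that case the values $v(x_j)$ alternate in sign. Thus $v$ has $k$ pieces with slopes of alternating sign that meet $(x_0,x_k)$, and it can have no others. Consequently,

$$v\text{ is affine and decreasing on }[x_k,\infty),\qquad -2\tau<v(x_k)<0.\tag{11}$$

*Step 2. The distributions.* Put $\gamma=\log\Lambda$, $u_0=\log2+\gamma\phi$ and $A_1=[\frac38,\frac12]$. Define $(u^*,f_0)=(u_0,\phi)$ on $A_0$ and $(u^*,f_0)=(-\gamma,1)$ on $[\frac38,1]$, and interpolate linearly in between.

Let $\varrho=e^{-u^*}$. Let $P_X$ mix the uniform laws on $A_0$ and $A_1$ with weights $1-p$ and $p$, chosen so that $\int\varrho\,dP_X=1$. Since $\gamma\tau\to0$, we have $\varrho\to1/2$ uniformly on $A_0$. Hence $Q_X(A_1)=p\Lambda\to1/2$. The stated bounds on $\lambda$ and the Hölder norms hold, and $u_0\in\mathcal U$ and $\phi\in\mathcal F$.

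*Step 3. The first stage underweights $A_1$.* The excess logistic loss of $u_0$ is zero on $A_0$. On $A_1$ we have $u^*\le u_0\le\log2-\gamma/8$, so the excess loss is at most $e^{u_0}\le2\Lambda^{-1/8}$. Lemma 4, applied as in Section C.2, and Lemma 15 give

$$\mathbb E\int D(\widehat u(x),x)\,d\mu_X=O(\Lambda^{-1/8})=O(\tau^4).$$

Suppose that $(\widehat u-\log2)/\gamma$ does not follow $\phi$. Then $|\widehat u-u^*|\ge\tau$ throughout some $J_j$. On that interval $1/4\le\varrho\le1$, and

$$(\sqrt{\widehat\varrho}-\sqrt\varrho)^2\ge(\widehat\varrho\vee\varrho)(1-e^{-\tau/2})^2,\qquad 1+\widehat\varrho\le5(\widehat\varrho\vee\varrho).$$

By (8), the integral of $D$ is then at least $c\tau^3$. Markov's inequality shows that this event has probability $O(\tau)$.

Outside this event, (11) shows that $\widehat u$ is affine on $[x_k,1]$ with $\widehat u(x_k)\ge0$. Also $\widehat u(1)\ge-\gamma$, because $\widehat u\in\mathcal U$. Hence $\widehat u\ge-\gamma/2$ on $A_1$, that is, $\widehat\varrho\le\sqrt\Lambda$ there.

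*Step 4. The second stage misses $A_1$.* Fix such a $\widehat\varrho$. The weighted empirical loss of $\widehat f$ is at most that of $\phi$, whose mean is at most $4p\sqrt\Lambda=o(\tau^3)$.

By Chebyshev's inequality and a union bound, with probability $1-O(k/(n\tau))=1-o(1)$ every $J_j$ contains at least $cn\tau$ labeled points. On this event, any network that does not follow $\phi$ has weighted empirical loss at least $c\lambda\tau^3/4$. By Markov's inequality, $\widehat f$ therefore follows $\phi$ with probability $1-o(1)$.

In that case (11) makes $\widehat f$ negative on $A_1$, where $f_0=1$. So $R_\varrho(\widehat f)\ge Q_X(A_1)=1/2-o(1)$, as required. ∎

## References

J.-Y. Audibert. *PAC-Bayesian Statistical Learning Theory*. PhD thesis, Université Paris VI, 2004.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

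P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *The Annals of Statistics*, 33(4):1497–1537, 2005.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019. arXiv:1703.02930.

S. Bickel, M. Brückner, and T. Scheffer. Discriminative learning under covariate shift. *Journal of Machine Learning Research*, 10, 2009.

O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics, 2007.

C. Cortes, Y. Mansour, and M. Mohri. Learning bounds for importance weighting. In *Advances in Neural Information Processing Systems*, 2010.

C. Duan, Y. Jiao, L. Kang, X. Lu, and J. Z. Yang. On convergence rates of deep nonparametric regression under covariate shift. Manuscript.

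X. Feng, X. He, Y. Jiao, L. Kang, and C. Wang. Deep nonparametric quantile regression under covariate shift. *Journal of Machine Learning Research*, 25(385):1–50, 2024.

D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

P. Grünwald, T. Steinke, and L. Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. In *Conference on Learning Theory*, 2021.

F. Hellström and G. Durisi. Fast-rate loss bounds via conditional information measures with applications to neural networks. arXiv:2010.11552, 2020.

Y. Jiao, G. Shen, Y. Lin, and J. Huang. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *The Annals of Statistics*, 51(2):691–716, 2023. Numbering as in arXiv:2104.06708.

Y. Jiao, L. Kang, Y. Xiang, J. Z. Yang, and F. Zhou. Latent-space importance weighting under covariate shift. arXiv:2610.15571, 2026.

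W. Kengne and E. Mossa Ockegna. Adaptive deep nonparametric regression from dependent data under covariate shift. arXiv:2607.20309, 2026.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *The Annals of Statistics*, 51(2):738–761, 2023.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. In *International Conference on Machine Learning*, 2018.

H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, 90(2):227–244, 2000.

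T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.

L. van der Laan. A researcher's guide to empirical risk minimization. arXiv:2602.21501, 2026.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

S. Xu, Z. Yu, and J. Huang. Estimating unbounded density ratios: Applications in error control under covariate shift. arXiv:2504.01031, 2025.

A. Yara and Y. Terada. Nonparametric logistic regression with deep learning. arXiv:2401.12482, 2024.

T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34(5):2180–2210, 2006.
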